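\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{Nearly tight query bounds for approximating a statistical leverage score without a condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{m\times n}$ have rank at most $r$, and let $\ell_i$ be its $i$-th statistical leverage score. Zuo and Xiang approximate $\ell_i$ from length-squared samples at a cost that is polylogarithmic in $mn$ but polynomial in the condition number $\kappa$. We determine, within a factor $O(\log r)$, the price of removing $\kappa$. For $2\le r\le\min(m,n)/2$ and $\epsilon\le1/10$, every classical algorithm in their model needs
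\[
\Omega\left(\min\left\{mn,\ (m+n)r+n\sqrt r/\epsilon\right\}\right)
\]
queries for additive error $\epsilon$, already when $\kappa\le(mn)^2$. Conversely, in exact arithmetic, $2r$ columns and $O(r\log r+\sqrt r/\epsilon)$ rows suffice for relative error $\epsilon$ with constant probability. This holds for every matrix of rank at most $r$, with no sampling data structure and no assumption on conditioning or coherence. The two bounds agree up to a constant when $m\ge n\log r$ or $\epsilon\le1/(\sqrt r\log r)$. If the algorithm must also exhibit at most $n/2$ columns that account for the score, then $\sqrt r/\epsilon$ becomes $r/\epsilon$ in both bounds.
{\small
\begin{description}
\item[{\bf Keywords:}] Statistical leverage scores, Query lower bound, Sample model, Condition number, Sublinear algorithm.
\end{description}}
\end{abstract}

\section{Introduction}\label{sec:intro}
The leverage score of a row measures how strongly that row influences a least squares fit \cite{HW78}. Sketching algorithms approximate all the scores in time close to that of reading the matrix \cite{DMMW12,CW13}. To read less, one usually assumes more than low rank. Sublinear algorithms for ridge leverage scores use positive semidefiniteness \cite{MM17}, and adaptive matrix completion uses an incoherent column space \cite{KS13}.

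Quantum-inspired algorithms \cite{FKV04,Tang19} assume instead that the matrix can be sampled according to its squared entries. In this model Zuo and Xiang \cite{ZX21} approximate a single score of a rank-$r$ matrix, with additive error $\epsilon$ and constant probability, in time
\[
O\left(r^6\kappa^{24}\epsilon^{-12}\left(\|A\|_F/\|A\|\right)^{24}\,{\rm poly}\log(mn)\right).
\]
(We take their truncation parameter $k$ equal to the rank, as their bound on the projector requires.) They leave the improvement of the dependence on $\kappa$ and $\epsilon$ to future work. Chepurko et al.\ \cite{CCHLW22} explain why $\kappa$ enters such algorithms: length-squared sampling imitates leverage score sampling after oversampling by $\kappa^2$.

Lower bounds in this model are more recent. Mande and Shao \cite{MS24} prove bounds quadratic in the normalized Frobenius norm for regression and related tasks. Chakrabarti et al.\ \cite{CHKO26} prove nearly quartic bounds for sampling from the solutions of well-conditioned systems, and note that their results do not cover the estimation of scalars. Shao \cite{Shao23} gives quantum lower bounds for the largest leverage score. These results do not determine how much of an arbitrary low-rank matrix has to be read to learn one score, which is the question we study.

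\begin{Definition}\label{def:problem}
Let $\cW$ be the column space of $A\in\R^{m\times n}$ and $P$ the orthogonal projector onto $\cW$. The $i$-th statistical leverage score is $\ell_i=\ell_i(A)=\|Pe_i\|^2$. Given $i$ and $\epsilon$, the \emph{estimation problem} asks for a number $\tilde\ell_i$ with $|\tilde\ell_i-\ell_i|\le\epsilon$. The \emph{selection problem} asks in addition for a set $J\subseteq[n]$ with $|J|\le n/2$ and $\ell_i(A_{:,J})\ge\ell_i(A)-\epsilon$.
\end{Definition}

The selection problem describes algorithms that first collect columns and then compute the score from their span. The algorithm of \cite{ZX21} solves it whenever it samples at most $n/2$ columns.

We write $[n]=\{1,\dots,n\}$, and $A_{j,:}$ and $A_{:,l}$ for rows and columns. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The condition number $\kappa$ is $\|A\|$ divided by the least nonzero singular value. The all-ones vector is $\one$, and $P_{\cV}$ is the orthogonal projector onto a subspace $\cV$. For $x\ne0$, $\cD_x$ is the distribution $\cD_x(j)=x_j^2/\|x\|^2$. Logarithms are to base $2$. Our main result is the following lower bound.

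\begin{Theorem}\label{thm:lower}
Let $2\le r\le\min(m,n)/2$ and $0<\epsilon\le1/10$. Consider a classical randomized algorithm in the sample model that succeeds with probability at least $2/3$ on every $m\times n$ matrix of rank at most $r$ with $\kappa\le(mn)^2$. Its worst-case number of queries is
\begin{enumerate}[a)]
\item $\Omega(\min\{mn,\ (m+n)r+n\sqrt r/\epsilon\})$ for the estimation problem;
\item $\Omega(\min\{mn,\ mr+nr/\epsilon\})$ for the selection problem.
\end{enumerate}
\end{Theorem}

One might expect the true answer to be $mn$, since a single hidden entry can change the column space. That is indeed the answer for the largest score (Remark \ref{rem:coherence}). For a specified score, however, Theorem \ref{thm:lower} is nearly attained with entry queries alone.

\begin{Theorem}\label{thm:upper}
Let $A\in\R^{m\times n}$ have rank at most a given $r\ge1$, and let $i\in[m]$ and $\epsilon\in(0,1)$. Each of the following can be done with probability at least $3/4$, using $(m+n)\,{\rm poly}(r,1/\epsilon)$ operations of exact real arithmetic.
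\begin{enumerate}[a)]
\item Read at most $2r$ columns and $O(r\log(2r)+\sqrt r/\epsilon)$ rows, and return $\tilde\ell_i$ with $|\tilde\ell_i-\ell_i|\le\epsilon\ell_i$.
\item Read a set $J$ of at most $r$ columns and $O(r\log(2r)+r/\epsilon)$ rows, such that $\ell_i(A_{:,J})\ge(1-\epsilon)\ell_i$.
\end{enumerate}
\end{Theorem}

A column costs $m$ queries, a row costs $n$, and the whole matrix costs $mn$. So Theorem \ref{thm:lower} is always tight within a factor $O(\log r)$, and it is tight up to a constant if $m\ge n\log r$ or $\epsilon\le1/(\sqrt r\log r)$. When $\kappa$ is unrestricted, the sampling data structure therefore saves at most a factor $O(\log r)$ in the worst case. Moreover, for $m=n\ge r/\epsilon$ and $\epsilon\le1/(\sqrt r\log r)$, estimation costs $\Theta(n\sqrt r/\epsilon)$ and selection costs $\Theta(nr/\epsilon)$. In this range an optimal estimator has to account for columns that it never finds. For fixed rank and accuracy we also obtain the full dependence on $\kappa$.

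\begin{Theorem}\label{thm:kappa}
Fix $r\ge2$ and $0<\epsilon\le1/10$. For $m,n\ge2r$ and $\kappa_0\ge20$, estimation on matrices of rank at most $r$ with $\kappa\le\kappa_0$ has randomized query complexity $\Theta(\min\{\kappa_0^2,\ m+n\})$ in the sample model. The constants depend on $r$ and $\epsilon$.
\end{Theorem}

The closest precedent for Theorem \ref{thm:upper} that we know is the solver of Mulders and Storjohann \cite{MS00}, refined by Storjohann and Yang \cite{SY14}. It solves a linear system, or certifies inconsistency, from $r+1$ rows and $r$ columns. Applied to $Ax=e_i$, it decides whether $\ell_i=1$. We use its idea of letting the rows already read point to the next column. Our algorithm also borrows sequential volume sampling \cite{HKPV06}, sampling from the squared entries of an iterate \cite{CHW12}, the determinant potential of online regression and row sampling \cite{AW01,CMP16}, Monte Carlo correction of residuals \cite{Hal62}, and a correction whose error is a product of two errors \cite{PG00}. The difficulty is that a column found late may be arbitrarily large on the rows sampled earlier, and the number of samples must not depend on its size.

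Section \ref{sec:model} describes the model, and Section \ref{sec:lower} proves Theorem \ref{thm:lower}. Section \ref{sec:alg} presents the algorithm, and Section \ref{sec:analysis} proves Theorems \ref{thm:upper} and \ref{thm:kappa}. Section \ref{sec:conc} lists what remains open.

\section{Sample model and sign queries}\label{sec:model}
We allow all the operations used in \cite{ZX21}.

\begin{Assumption}[Sample model]\label{asm:model}
Each of the following counts as one query:
\begin{enumerate}[1)]
\item reading an entry of $A$, the norm of a row or column, or $\|A\|_F$;
\item sampling a row or column index with probability proportional to its squared norm;
\item sampling from $\cD_{A_{j,:}}$ or $\cD_{A_{:,l}}$, for a chosen nonzero row or column.
\end{enumerate}
\end{Assumption}

These operations are implemented by binary trees that store partial sums of squared entries, with the signs at the leaves. As in \cite{CHKO26}, the matrices in each of our hard families have the same absolute values $|A_{j,l}|$. All norms and sampling distributions are then known in advance, and a query reveals at most the sign of one chosen entry. It is therefore enough to count entry queries. For the same reason, our lower bounds also apply to algorithms that read arbitrary nodes of the trees.

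To \emph{flip} an entry means to change its sign. The next lemma is the usual sensitivity bound \cite{Nis91}.

\begin{Lemma}\label{lem:sens}
Suppose that $A$ has $N$ entries such that flipping any one of them changes $\ell_1$ by more than $2\epsilon$. An algorithm that estimates $\ell_1$ with probability at least $2/3$, on $A$ and on each of the $N$ flipped matrices, makes at least $N/3$ queries.
\end{Lemma}
\begin{proof}
Run the algorithm on $A$ and on one flipped matrix with the same randomness. The two runs agree until the flipped entry is read, and no output is correct for both. Hence the run on $A$ reads this entry with probability at least $1/3$. Sum over the $N$ entries.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Hard matrices}
We use one family for each term of the bound, always with $i=1$. Entries that are not specified are zero. We assume $r\ge2$ and $m,n\ge2r$. To bound $\kappa$ we use the fact that if $A$ has rank $d$ and an invertible $d\times d$ submatrix $B$, then $\kappa\le\|A\|_F\|B^{-1}\|$.

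\begin{Example}\label{ex:tall}
Only the first $r$ columns are used. Row $1$ is $e_1^T$, row $t$ is $(e_1-e_t)^T$ for $2\le t\le r$, and each of the other $m-r$ rows is $(1-r,1,\dots,1)$. One entry $(j,t)$ with $j>r$ and $2\le t\le r$ may be flipped.
\end{Example}

\begin{Example}\label{ex:wide}
Only the first $r$ rows are used. There are $r-1$ columns $u_t=e_1+(r-1)e_t$, $2\le t\le r$, and $n-r+1$ columns equal to $\one\in\R^r$. One entry of an all-ones column may be flipped.
\end{Example}

\begin{Lemma}\label{lem:two}
The matrices of Examples \ref{ex:tall} and \ref{ex:wide} have rank at most $r$, and satisfy $\kappa^2\le2mr^3$ and $\kappa^2\le6nr^4$, respectively. For $\epsilon\le1/10$, estimation on these families needs at least $mr/12$ and $nr/6$ queries, respectively.
\end{Lemma}
\begin{proof}
In Example \ref{ex:tall}, the unflipped matrix has $A\one=e_1$, so $\ell_1=1$. Flip $(j,t)$ and choose another row $j'>r$. The vector $z=e_1-e_t+(e_j-e_{j'})/2$ then satisfies $z^TA=0$, so $1-\ell_1\ge z_1^2/\|z\|^2=2/5$. Lemma \ref{lem:sens} applies with $N=(m-r)(r-1)\ge mr/4$. The leading $r\times r$ block is its own inverse and has squared norm at most $2r$, while $\|A\|_F^2\le mr^2$.

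In Example \ref{ex:wide}, the unflipped columns span the hyperplane of $\R^r$ orthogonal to $z=(r-1,-1,\dots,-1)^T$. Thus $\ell_1=1-z_1^2/\|z\|^2=1/r\le1/2$. A flipped column leaves this hyperplane and makes $\ell_1=1$. Lemma \ref{lem:sens} applies with $N=r(n-r+1)\ge nr/2$.

For this family $\|A\|_F^2\le nr^2$. The unflipped matrix has rank $r-1$ and contains $(r-1)I_{r-1}$. After a flip in row $t_0$, the vector $e_{t_0}$ is half the difference of two columns. Using $u_{t_0}$ if $t_0\ne1$, we write $e_1$ as a combination of columns whose coefficients have absolute sum at most $r$. Then $e_t=(u_t-e_1)/(r-1)$ is such a combination with absolute sum at most $3$. So the nonzero rows have a right inverse of squared norm at most $r^2+9r\le6r^2$.
\end{proof}

The dependence on $\epsilon$ comes from many small, independent changes of the column space.

\begin{Example}\label{ex:groups}
Let $g=r-1$, let $b\ge1$ be an integer, and suppose that $M=gb\le m-1$. Row $1$ is $\sqrt M\,\one^T$, and the next $M$ rows are $\one^T$, with $\one\in\R^n$. Divide these $M$ rows into $g$ groups of $b$ rows, so that a group has $N=bn$ entries. Independently in each group, with probability $\theta\in\{1/2,1\}$, flip one uniformly random entry. Let $Z$ be the number of flips, and $Z_J$ the number of flips in the columns $J$.
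\end{Example}

\begin{Lemma}\label{lem:formula}
Every matrix of Example \ref{ex:groups} has rank at most $r$ and $\kappa^2\le4r^2mn$. Moreover,
\begin{equation}\label{eq:formula}
\ell_1(A)=f(Z),\qquad \ell_1(A_{:,J})\le f(Z_J),\qquad\text{where } f(z)=\frac{M}{2M-z},
\end{equation}
and $f'\ge1/(4M)$ on $[0,g]$.
\end{Lemma}
\begin{proof}
Since $n>g$, some column $u$ is unflipped. Column $l$ equals $u-2\chi_l$, where $\chi_l$ is the indicator vector of its flipped rows. The $\chi_l$ have disjoint supports. Hence the nonzero $\chi_l$, together with $u-\sum_l\chi_l$, form an orthogonal basis of $\cW$ with at most $r$ elements. Only the last vector has a nonzero first coordinate, namely $\sqrt M$, and its squared norm is $2M-Z$. This gives $\ell_1(A)$. The same calculation for the span of $u$ and $A_{:,J}$ gives the second claim in \eqref{eq:formula}. The bound on $f'$ is immediate.

Let $B$ be the submatrix formed by $u$ and the flipped columns, on row $1$ and one flipped row for each such column. Its order is the rank of $A$. Suppose $Bx=y$ with $\|y\|\le1$, and let $\sigma$ be the sum of the coordinates of $x$. The first equation gives $|\sigma|\le1$. The others read $\sigma-2x_l=y_l$, so $|x_l|\le1$ for every flipped column. The coefficient of $u$ is then at most $r$ in absolute value. Thus $\|B^{-1}\|^2\le2r^2$, while $\|A\|_F^2=2Mn$.
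\end{proof}

\subsection{Query analysis}
Consider a deterministic algorithm on Example \ref{ex:groups} that never repeats a query. When it stops, call a group \emph{open} if at most $N/10$ of its entries were read and none of those was flipped.

\begin{Lemma}\label{lem:open}
If the algorithm makes at most $Q\le Mn/1200$ queries, then with probability at least $49/50$ at least $g/2$ groups are open. Conditional on the transcript, the groups are independent.
\end{Lemma}
\begin{proof}
A transcript prescribes the values of certain entries. This event is an intersection of events concerning single groups, so conditioning on it preserves independence.

At most $10Q/N$ groups receive more than $N/10$ queries. After $q\le N/10$ unsuccessful queries to a group, the next one finds a flip with conditional probability $\theta/(N-\theta q)\le2/N$. Since $Mn=gN$, the expected number of groups that are not open is at most $12Q/N\le g/100$. Markov's inequality finishes the proof.
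\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Because $r\le\min(m,n)/2$, all three families have $\kappa\le(mn)^2$. Lemma \ref{lem:two} gives $\Omega((m+n)r)$ for both problems. For the remaining terms we fix the randomness of the algorithm. We show that with at most $Mn/1200$ queries it succeeds on Example \ref{ex:groups} with probability less than $2/3$.

a) Take $\theta=1/2$ and $b=\lfloor\min\{m-1,\sqrt g/(64\epsilon)\}/g\rfloor$. If $b=0$, then $\sqrt r/\epsilon=O(r)$ and there is nothing more to prove. Otherwise $M=\Omega(\min\{m,\sqrt r/\epsilon\})$.

Condition on a transcript with at least $g/2$ open groups. Then $Z$ is a sum of independent Bernoulli variables. An open group with $q$ queries contains a flip with probability $p=(N-q)/(2N-q)\in[2/5,1/2]$. In particular, no value of $Z$ has conditional probability above $3/5$. For such $p$ and $|t|\le\pi$,
\[
|1-p+pe^{\mathrm{i}t}|^2=1-4p(1-p)\sin^2(t/2)\le\exp\left(-\frac{24t^2}{25\pi^2}\right).
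\]
By Fourier inversion, every value of $Z$ therefore has conditional probability at most
\begin{equation}\label{eq:atom}
\frac1{2\pi}\int_{\R}\exp\left(-\frac{6gt^2}{25\pi^2}\right)dt=\frac52\sqrt{\frac{\pi}{6g}}<\frac2{\sqrt g}.
\end{equation}
By Lemma \ref{lem:formula}, the output is correct only if $Z$ lies in a certain interval of length $8M\epsilon\le\sqrt g/8$. If this length is less than $1$, the interval contains at most one integer. Otherwise it contains at most $\sqrt g/4$ integers, whose total probability is at most $1/2$ by \eqref{eq:atom}. With Lemma \ref{lem:open}, the success probability is at most $1/50+3/5<2/3$.

b) Take $\theta=1$ and $b=\lfloor\min\{m-1,g/(96\epsilon)\}/g\rfloor$. If $b=0$, then $r/\epsilon=O(r)$ and we are done. Otherwise $M=\Omega(\min\{m,r/\epsilon\})$. By Lemma \ref{lem:formula}, success requires $g-Z_J\le4M\epsilon\le g/24$.

Condition on a transcript with $g'\ge g/2$ open groups. This fixes $J$. In an open group with $q$ queries the flip is uniform over the unread entries. Since $|J|\le n/2$, it lies outside $J$ with probability at least $(N/2-q)/(N-q)\ge4/9$. Let $X\le g'$ count the open groups in which this happens. Then
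\[
\Pr(X>g'/12)\ge\frac{4/9-1/12}{1-1/12}=\frac{13}{33},
\]
and on this event $g-Z_J>g/24$. So the algorithm fails with probability at least $\frac{49}{50}\cdot\frac{13}{33}>\frac13$.
\end{proof}

\begin{remark}\label{rem:coherence}
The coherence $\max_j\ell_j$ of the all-ones matrix is $1/m$, and any single flip raises it to $1$. By the argument of Lemma \ref{lem:sens}, estimating the coherence within $1/10$ needs $mn/3$ queries at rank two. So an algorithm for Theorem \ref{thm:upper} cannot work by recovering $\cW$.
\end{remark}

\section{Algorithm description}\label{sec:alg}
\subsection{Column search}
The algorithm keeps a set $J$ of linearly independent columns that it has read, and their span $\cV\subseteq\cW$. Thus $|J|\le r$ at all times. The subroutine below receives a vector $y\in\R^m$ supported on rows that have been read. It tries to enlarge $\cV$ until $\|P_{\cV}y\|$ is comparable to the unknown $\|Py\|$.

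Each call keeps its own set $I$ of rows and its own quadratic form $F$ on $\R^m$. To \emph{record a draw} from a distribution $p$ means to sample $j\sim p$, read row $j$, add $j$ to $I$, and replace $F(u)$ by $F(u)+u_j^2/p(j)$. Put
\[
R(u)=(u_I,\ y^Tu).
\]
The rows already read determine $R(A_{:,l})$ for every $l\in[n]$, so the test in the subroutine needs no further queries.

\begin{algorithm}[H]
\caption{Column search.}\label{alg:search}
\begin{algorithmic}[1]
\REQUIRE The current $J$ and $\cV$, and a vector $y$ supported on rows already read.
\ENSURE Enlarged $J$ and $\cV$.
\STATE Set $I=\emptyset$, $F=0$, $d=\dim\cV$ and $\cV_1=\cV$.
\FOR{$t=1,\dots,d$}
\STATE \emph{Initial step.} Record a draw $j_t$ from $p(j)=\|P_{\cV_t}e_j\|^2/(d-t+1)$, and set $\cV_{t+1}=\{v\in\cV_t:v_{j_t}=0\}$.
\ENDFOR
\FOR{$t=d+1,\dots,96r$}
\IF{$R(A_{:,l})\notin R(\cV)$ for some $l$}
\STATE \emph{Extension step.} Read the first such column. Let $c=A_{:,l}-v$, where $v\in\cV$ minimizes $F(A_{:,l}-v)$. Add $l$ to $J$, update $\cV$, and record a draw from $\cD_c$.
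\ELSIF{$P_{\cV}y\ne0$}
\STATE \emph{Regression step.} Let $w$ minimize $F$ on $\{v\in\cV:y^Tv=1\}$, and record a draw from $\cD_w$.
\ELSE
\STATE Return.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
In an extension step $c\ne0$, because the new column is not in $\cV$. In the other two branches $R(\cV)=R(\cW)$. In particular, the early return occurs only if $Py=0$.
\end{remark}

A call that adds $k$ columns is \emph{quiet} if $k\log r\le r$, and \emph{busy} otherwise.

\subsection{Leverage score algorithm}
Let $h=Pe_i$, so that $\ell_i=\|h\|^2$. The next algorithm approximates $h$ by a vector in $\cV$. In each round it subtracts from the residual a sparse unbiased copy of the current correction. The residual thus stays supported on rows that have been read.

\begin{algorithm}[H]
\caption{Approximation of $Pe_i$.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Entry access to $A$, a rank bound $r$, $i\in[m]$, $\epsilon\in(0,1)$ and $s\ge1$.
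\ENSURE A set $J$ and a vector $v$ in the span of $A_{:,J}$.
\STATE Read row $i$. Set $J=\emptyset$, $y_0=e_i$, $\gamma=\sqrt{255/256}$ and $L=\lceil256\ln(16/\epsilon)\rceil$.
\FOR{$t=0,\dots,L-1$}
\STATE Call Algorithm \ref{alg:search} on $y_t$ repeatedly, until this round has had more quiet calls than busy calls.\label{line:repeat}
\STATE Set $x_t=P_{\cV}y_t$ and $s_t=2r+\lceil s\gamma^t\rceil$.
\STATE Draw $s_t$ independent indices $j$ from $\cD_{x_t}$ and read these rows. Let $\tilde x_t$ be the average of the vectors $\|x_t\|^2e_j/(x_t)_j$. If $x_t=0$, set $\tilde x_t=0$ instead.\label{line:sparse}
\STATE Set $y_{t+1}=y_t-\tilde x_t$.
\ENDFOR
\STATE Output $J$ and $v=x_0+\dots+x_{L-1}$.
\end{algorithmic}
\end{algorithm}

For estimation we run Algorithm \ref{alg:main} twice, independently, with $s=2^{13}\sqrt r/\epsilon$. From the two outputs $v$ and $v'$ we form
\begin{equation}\label{eq:estimator}
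\tilde\ell_i=v_i+v'_i-v^Tv'.
\end{equation}
For selection we run it once with $s=2^{13}r/\epsilon$, and return $J$ and $\ell_i(A_{:,J})$.

\section{Algorithm analysis}\label{sec:analysis}
We first study one call of Algorithm \ref{alg:search} with $Py\ne0$, using two potentials. The first, $D$, is the determinant of the form $F$ in an orthonormal basis of the current $\cV$, with $D=1$ if $\cV=\{0\}$. The second is
\[
\phi=\min\{F(u):u\in\cW,\ y^Tu=1\}.
\]
This minimum is taken over the whole column space. Hence $\phi$ never decreases, even when a new column is found.

\begin{Lemma}\label{lem:det}
After the initial steps, $D=d!$. An extension step does not decrease $D$. A regression step that draws $j$ multiplies $D$ by $1+\rho$, where
\[
\rho=\max_{0\ne v\in\cV}\frac{v_j^2}{\cD_w(j)F(v)}
\]
and $F$ is the form before the draw. In particular, $F$ is positive definite on $\cV$ throughout the second loop.
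\end{Lemma}
\begin{proof}
The unit vectors $q_t=P_{\cV_t}e_{j_t}/\|P_{\cV_t}e_{j_t}\|$ form an orthonormal basis of $\cV$, and $q_{t'}$ vanishes at $j_t$ for $t'>t$. Let $p_t$ be the probability with which $j_t$ was drawn. The matrix with entries $(q_{t'})_{j_t}/\sqrt{p_t}$ is triangular, and its squared diagonal entries are $d,d-1,\dots,1$. Hence $D=d!$.

For an extension step, take an orthonormal basis of the old $\cV$, in which $F$ has matrix $G$, and append $c$. The Euclidean Gram determinant of this basis is at most $\|c\|^2$. By construction $c$ is $F$-orthogonal to the old $\cV$. After the draw, the matrix of $F$ is therefore at least ${\rm diag}(G,0)+aa^T$ in the semidefinite order, where $a$ lists the $j$-th coordinates of the basis vectors divided by $\sqrt{\cD_c(j)}$. The last coordinate of $a$ has square $\|c\|^2$, so
\[
\det\left({\rm diag}(G,0)+aa^T\right)=\|c\|^2\det G.
\]
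Dividing by the Euclidean Gram determinant shows that the new $D$ is at least $\det G$.

For a regression step, the claim is the identity $\det(G+aa^T)=(1+a^TG^{-1}a)\det G$.
\end{proof}

\begin{Lemma}\label{lem:progress}
Suppose that a regression step has $\rho\le1$, and that the row it draws is a linear combination of the rows already in $I$. Then the step increases $\phi$ by at least $1/(2\|P_{\cV}y\|^2)$.
\end{Lemma}
\begin{proof}
Let $j$ be the drawn index and $p=\cD_w(j)$. Let $F$, $I$ and $R$ refer to the state before the draw. Take any $u\in\cW$ with $y^Tu=1$. Since $R(\cV)=R(\cW)$, there is $v\in\cV$ with $v_I=u_I$ and $y^Tv=1$. Thus $F(u)=F(v)$, which shows that $\phi=F(w)$. The assumption on row $j$ also gives $u_j=v_j$.

Write $v=w+z$. Then $z\in\cV$ and $y^Tz=0$, so the minimality of $w$ gives $F(v)=\phi+F(z)$. From $\rho\le1$ we have $F(z)\ge z_j^2/p$. Therefore
\[
F(u)+\frac{u_j^2}{p}\ge\phi+\frac{z_j^2+(w_j+z_j)^2}{p}\ge\phi+\frac{w_j^2}{2p}=\phi+\frac{\|w\|^2}{2}.
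\]
Finally, $1=y^Tw\le\|P_{\cV}y\|\,\|w\|$.
\end{proof}

\begin{Lemma}\label{lem:call}
Let $Py\ne0$, and condition on everything before a call of Algorithm \ref{alg:search}. With probability at least $2/3$, the call is busy or it ends with $\|P_{\cV}y\|^2\ge\|Py\|^2/64$.
\end{Lemma}
\begin{proof}
The call makes exactly $96r$ draws. Let $j_t$ be the $t$-th index and $p_t$ the probability with which it was drawn. Put $\Lambda=\|Py\|^2$, $u^*=Py/\Lambda$ and $X=\sum_t\ell_{j_t}/p_t$. Given the past, each term of $X$ has expectation at most $\sum_j\ell_j\le r$. Likewise, each term of $F(u^*)$ has expectation at most $\|u^*\|^2=1/\Lambda$. Two applications of Markov's inequality show that, with probability at least $2/3$, at the end of the call
\begin{equation}\label{eq:good}
X\le576r^2\qquad\text{and}\qquad\phi\le F(u^*)\le576r/\Lambda.
\end{equation}

Assume \eqref{eq:good}, and assume that the call is quiet. Let $d'=d+k$ be the final dimension of $\cV$. It is positive because $Py\ne0$. The trace of $F$ on $\cV$ is $\sum_t\|P_{\cV}e_{j_t}\|^2/p_t\le X$, so $D\le(X/d')^{d'}\le X^{d'}/d'!$. Let $H$ be the number of regression steps with $\rho>1$. Lemma \ref{lem:det} and $d'!/d!\le r^k$ give
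\[
2^H\le\frac{D}{d!}\le r^k\left(\frac{(\sqrt X)^{d'}}{d'!}\right)^2\le r^ke^{2\sqrt X}\le2^re^{48r}.
\]
Hence $H\le71r$.

There are $d'\le r$ initial and extension steps. At most $r$ draws increase the rank of the rows in $I$. So Lemma \ref{lem:progress} applies to at least $96r-71r-2r=23r$ steps. Let $\lambda$ be the final value of $\|P_{\cV}y\|^2$, which is also its largest value. Then $23r/(2\lambda)\le\phi\le576r/\Lambda$, and so $\lambda\ge\Lambda/64$.
\end{proof}

\begin{Lemma}\label{lem:repeat}
In round $t$ of Algorithm \ref{alg:main}, conditional on the earlier rounds, $\E\|x_t\|^2\ge\|Py_t\|^2/128$.
\end{Lemma}
\begin{proof}
Assume $Py_t\ne0$. Say that a call in line \ref{line:repeat} \emph{fails} if the conclusion of Lemma \ref{lem:call} does not hold for it. Let $S$ be the running number of failed calls in this round minus the number of its other calls. Each call fails with conditional probability at most $1/3$, and $\frac13\cdot2+\frac23\cdot\frac12=1$. Hence $2^S$ is a nonnegative supermartingale starting at $1$, and $S$ reaches $1$ with probability at most $1/2$.

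If $\|x_t\|^2<\|Py_t\|^2/64$, then every quiet call of the round has failed, since $\cV$ only grows. The quiet calls form a majority when the round stops, so $S\ge1$. Thus $\|x_t\|^2\ge\|Py_t\|^2/64$ with probability at least $1/2$.
\end{proof}

The next lemma bounds the error of $v$ in every direction, apart from a remainder of small trace. This is what separates $\sqrt r/\epsilon$ from $r/\epsilon$.

\begin{Lemma}\label{lem:moment}
Let $v$ be the output of Algorithm \ref{alg:main}, and let $C=\E[(h-v)(h-v)^T]$. There is a positive semidefinite matrix $B$ such that
\[
C\preceq B+\frac{1024\,\ell_i}{s}P\qquad\text{and}\qquad\Tr B\le\frac{\epsilon\ell_i}{8}.
\]
\end{Lemma}
\begin{proof}
Put $\xi_t=P(\tilde x_t-x_t)$, and condition on everything before line \ref{line:sparse} of round $t$. Each vector averaged in that line has mean $x_t$. Its second moment matrix is diagonal, with entries $\|x_t\|^2$ or $0$. So, conditionally,
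\begin{equation}\label{eq:noise}
\E\xi_t=0,\qquad\E[\xi_t\xi_t^T]\preceq\frac{\|x_t\|^2}{s_t}P,\qquad\E\|\xi_t\|^2\le\frac{r\|x_t\|^2}{s_t}\le\frac{\|x_t\|^2}{2}.
\end{equation}
Since $x_t\in\cW$, we have
\begin{equation}\label{eq:recursion}
Py_{t+1}=Py_t-x_t-\xi_t.
\end{equation}
Moreover $x_t=P_{\cV}Py_t$, so $\|Py_t-x_t\|^2=\|Py_t\|^2-\|x_t\|^2$. Taking full expectations and using \eqref{eq:noise} and Lemma \ref{lem:repeat}, we get
\[
\E\|Py_{t+1}\|^2\le\E\|Py_t\|^2-\tfrac12\E\|x_t\|^2\le\gamma^2\,\E\|Py_t\|^2.
\]
Hence $\E\|Py_t\|^2\le\gamma^{2t}\ell_i$, and the same bound holds for $\E\|x_t\|^2$.

Summing \eqref{eq:recursion} gives $h-v=Py_L+\sum_t\xi_t$. The $\xi_t$ are martingale differences, and $(a+b)(a+b)^T\preceq2aa^T+2bb^T$ for all vectors $a,b$. With $B=2\,\E[Py_Ly_L^TP]$ we obtain
\[
C\preceq B+2\sum_{t<L}\frac{\gamma^{2t}\ell_i}{s\gamma^t}P\preceq B+\frac{1024\,\ell_i}{s}P,
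\]
because $1/(1-\gamma)\le512$. Finally, $\Tr B\le2e^{-L/256}\ell_i\le\epsilon\ell_i/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
a) For $v\in\cW$ we have $h^Tv=v_i$. The error of \eqref{eq:estimator} is therefore
\[
\ell_i-\tilde\ell_i=(h-v)^T(h-v').
\]
By independence, $\E(\ell_i-\tilde\ell_i)^2=\Tr C^2=\|C\|_F^2$. The Frobenius norm is monotone on positive semidefinite matrices. With $s=2^{13}\sqrt r/\epsilon$, Lemma \ref{lem:moment} gives
\[
\|C\|_F\le\Tr B+\frac{1024\sqrt r\,\ell_i}{s}\le\frac{\epsilon\ell_i}{4}.
\]
By Markov's inequality, $|\ell_i-\tilde\ell_i|\le\epsilon\ell_i$ with probability at least $15/16$.

b) Since $v\in\cV$ and $P_{\cV}h=P_{\cV}e_i$, we have
\[
0\le\ell_i-\ell_i(A_{:,J})=\|h-P_{\cV}h\|^2\le\|h-v\|^2.
\]
With $s=2^{13}r/\epsilon$, the last term has expectation $\Tr C\le\epsilon\ell_i/4$. Markov's inequality gives the claim.

It remains to count the cost. A run of Algorithm \ref{alg:main} reads at most $r$ columns. For $r=1$ no call is busy, and for $r\ge2$ a busy call adds more than $r/\log r$ columns. So a run has at most $\log r$ busy calls. A round with $b$ busy calls has $2b+1$ calls, and hence the run has at most $L+2\log r$ calls. The number of rows read is at most
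\[
1+96r(L+2\log r)+(2r+1)L+512s=O\left(r\log(2r/\epsilon)+s\right).
\]
The inequality $\ln x\le x$ at $x=1/(\epsilon\sqrt r)$ gives $r\ln(1/\epsilon)\le r\ln\sqrt r+\sqrt r/\epsilon$. This yields the stated numbers of rows. Every step is linear algebra on matrices with one dimension at most $\max(m,n)+1$ and the other ${\rm poly}(r,1/\epsilon)$, which gives the operation count.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
For the lower bound, let $K=\lfloor\kappa_0^2/96\rfloor\ge4$. Apply Lemma \ref{lem:two} with rank $2$ and dimensions $\min(m,K)$ and $\min(n,K)$, and pad the matrices with zeros. They have $\kappa\le\kappa_0$, and they require $\Omega(\min\{\kappa_0^2,m+n\})$ queries.

Theorem \ref{thm:upper} gives the upper bound $O(m+n)$. For the bound $O(\kappa_0^2)$ we apply it to a length-squared sketch as in \cite{FKV04,ZX21}, without reading the whole sketch. Let $U$ have orthonormal columns spanning $\cW$, and put $\pi_j=\|A_{j,:}\|^2/\|A\|_F^2\ge\ell_j/(r\kappa_0^2)$. Draw $p=\lceil1600r^2\kappa_0^2/\epsilon^2\rceil$ independent indices from $\pi$. Let $S$ have first row $e_i^T$, and a further row $e_j^T/\sqrt{p\pi_j}$ for each draw $j\ne i$. Then $G=U^TS^TSU$ has mean $I$, and
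\[
\E\|G-I\|_F^2\le\frac1p\sum_{j:\pi_j>0}\frac{\ell_j^2}{\pi_j}\le\frac{r^2\kappa_0^2}{p}\le\frac{\epsilon^2}{1600}.
\]
So $\|G-I\|\le\epsilon/4$ with probability at least $0.99$. In that case $\ell_1(SA)=U_{i,:}G^{-1}U_{i,:}^T$ is within $\epsilon\ell_i/3$ of $\ell_i$.

The same calculation for $A^T$, with no distinguished index, shows that a set $T$ of $p$ length-squared column samples spans $\cW$ with probability at least $0.99$. Then $SA_{:,T}$ and $SA$ have the same column space. The matrix $SA_{:,T}$ has at most $p+1$ rows and $p$ columns. After $O(p)$ queries to construct $S$ and $T$, each of its entries costs one query. Applying Theorem \ref{thm:upper} to it with error $\epsilon/2$ takes $O(p)=O(\kappa_0^2)$ queries. The total additive error is at most $\epsilon/3+\epsilon/2<\epsilon$, with probability at least $3/4-0.02>2/3$.
\end{proof}

\section{Conclusions}\label{sec:conc}
The dependence on the condition number in \cite{ZX21} cannot be made polylogarithmic. For fixed rank and accuracy, the query cost grows as $\kappa^2$ until it reaches $m+n$. With no restriction on $\kappa$, and in the range of Theorem \ref{thm:lower}, the cost of one score is $\min\{mn,(m+n)r+n\sqrt r/\epsilon\}$ within a factor $O(\log r)$, whether or not the sampling data structure is available.

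One gap remains. The upper bound contains a term $nr\log r$ where the lower bound has $nr$, and we do not know which is correct when $m<n\log r$ and $\epsilon>1/(\sqrt r\log r)$. Our algorithm also relies on an exact rank bound and exact arithmetic, and we make no claim about its numerical stability. The lower bounds concern classical algorithms only, and we have not determined the quantum query complexity of the same problem.

\end{document}
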